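# The reach of the heavy-traffic Gamma law in roving server networks: a counterexample and a sharp error bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Boon, van der Mei and Winands conjectured that, in a heavily loaded network with one roving server, the scaled cycle time is Gamma distributed and each scaled path time is a fluid path time multiplied by a single Gamma variable. We determine the limits of this description for Poisson arrivals.

For a fixed network with gated or exhaustive service and finite second moments, the routing has a period $d$, and $d$ consecutive cycle times converge to *independent* Gamma variables. The cycle-time conjecture holds if and only if $d=1$. The path-time conjecture holds for $d=1$, but otherwise its mean can be too small by a factor arbitrarily close to $d$. A period $d\ge2$ requires storage queues without service time, a device used in their own first example.

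For gated networks with positive service times and finite third service moments, we bound the error in the log-Laplace transform of the cycle time, with a constant independent of the network and the load $\rho$. The order of the bound is attained by a line of $N$ identical stations whose first two stations are visited in the wrong order. As $N\to\infty$ and $\rho\uparrow1$, this line obeys the Gamma law if and only if $N(1-\rho)\to0$.

## 1 Introduction

This paper asks where the heavy-traffic (HT) theory of roving server networks stops. In such a network one server cycles through $N$ queues, and a served customer either leaves or joins another queue. Boon, van der Mei and Winands [1] conjectured HT limits for the cycle time and for the path time, the time needed to traverse a prescribed sequence of queues. They also built an approximation for all loads on these limits. Their argument is that routing changes the fluid trajectories within a cycle but preserves the separation of time scales, so that the total workload remains the only slow variable.

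For polling systems without routing, this averaging principle goes back to Coffman, Puhalskii and Reiman [3, 4]. With Poisson arrivals, Resing's branching representation [10] leads to rigorous Gamma limits [7]. This includes two-phase gated service [8], which deliberately postpones service by a cycle. For networks with routing, exact queue-length and waiting-time transforms are given in [2, 11]. The appendix of [1] derives the queue-length limit for gated service and Poisson arrivals from Quine's theorem [9], which concerns primitive mean matrices, and leaves path times open. All these limit theorems keep the network fixed.

Our first contribution is to show that routing can create more slow variables. If the work generated in one cycle can only be served a multiple of $d$ cycles later, the network splits into $d$ interleaved systems. We obtain the cycle-time and path-time limits for every $d$, with Poisson arrivals and any mixture of gated and exhaustive service. For $d=1$ this proves the two conjectures in the Poisson case. For each $d\ge2$, both fail in a single-product version of the production system of [1, Section 5.1] in which rework is stored for $d$ cycles.

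The closest mathematical precedent is due to Danka and Pap [5]. They showed that a critical branching process with a periodic mean matrix, started empty, converges to independent squared Bessel processes. The idea that a period produces independent components is theirs. What we add is its occurrence in this queueing model and the stationary limits for cycle and path times.

Our second contribution is to determine how heavy the traffic must be when all service times are positive. For gated networks with Poisson arrivals we bound the error of the cycle-time law by an absolute constant times $(H+J)(1-\rho)$. Here $H$ is the largest ratio of a customer's mean remaining work to his mean current service time, and $J$ measures the size of a single job. The term $H$ is caused by routing, and it cannot be reduced. In a line of $N$ identical stations visited in their natural order, the error is $O(1-\rho)$ uniformly in $N$. After exchanging two stations it is of order $N(1-\rho)$, for large $N$ with $N(1-\rho)\le1$. The mean path time then deviates from the approximation of [1] by a relative amount of at least the same order. We know of no earlier bound that is uniform over networks.

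Section 2 describes the model. Section 3 gives the limits for a fixed network, and Section 4 the uniform bound. Section 5 contains the two examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Model and notation

There are $N\ge2$ queues $Q_1,\dots,Q_N$, visited cyclically, each with gated or exhaustive service. External customers arrive at $Q_i$ in a Poisson stream of rate $\lambda_i=\rho\hat\lambda_i$. A service at $Q_i$ takes time $B_i$, with moments $b_i$ and $b_i^{(2)}<\infty$. The customer then moves to $Q_j$ with probability $p_{ij}$, where $P=(p_{ij})$ satisfies $P^n\to0$. Queues are first-come first-served, and customers transferred at the same instant keep their order.

The switch-over time $R_i$ after $Q_i$ has mean $r_i$ and a finite second moment, and $r=\sum_i r_i>0$. All primitives are independent. We call $Q_i$ a *working* queue if $b_i>0$ and a *storage* queue if $b_i=0$. Storage queues are a common modelling device; see [1, Section 5.1] and [6].

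Define the throughputs and the mean remaining work by $\hat\gamma=\hat\lambda+\hat\gamma P$ and $\tilde b=b+P\tilde b$. We assume that all $\hat\gamma_i$ and $\tilde b_i$ are positive. Put
$$\hat\rho_i=\hat\gamma_ib_i,\qquad \pi_i=\hat\lambda_i\tilde b_i,\qquad \varepsilon=1-\rho ,$$
normalised so that $\sum_i\hat\rho_i=\sum_i\pi_i=1$. For Poisson arrivals, the variance parameters of [1] are
$$\sigma^2=\sum_i\hat\gamma_i\Big(b_i^{(2)}+2b_i\sum_jp_{ij}\tilde b_j\Big),\qquad \mu=2/\sigma^2 .$$
We write $\mathrm{Gamma}(a,m)$ for the Gamma law with shape $a$ and rate $m$.

Visits are numbered by $t\in\mathbb Z$, and all parameters are extended with period $N$. Visit $t$ has length $V_t$ and contains $K_t$ services. Cycle $n$ consists of the visits $I_n=\{nN+1,\dots,nN+N\}$ and the switch-overs following them; its length is $C_n$. For $\rho<1$ we consider the stationary sequence of cycles, for which $\mathbb EC_n=r/\varepsilon$ and $\mathbb EK_t=\rho\hat\gamma_tr/\varepsilon$ [11].

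A customer who joins a queue during visit $t$ is served in the visit to that queue which belongs to
$$A_t=\begin{cases}\{t+1,\dots,t+N\}&\text{if visit $t$ is gated},\\ \{t,\dots,t+N-1\}&\text{if visit $t$ is exhaustive}.\end{cases}$$
We rotate the labels so that either $Q_1$ is gated and has external arrivals, or $Q_N$ is exhaustive and has external arrivals.

**Definition 2.1.** An integer $n$ is a *lag* if an external customer who arrives during a working visit of cycle $0$ can be served in a working visit of cycle $n$. The *period* $d$ is the greatest common divisor of the lags.

Some lag is positive. To see this, consider an arrival during the last working visit of cycle $0$. If that is not visit $1$, the customer can reach $Q_1$, necessarily in a later cycle, and can obtain a working service there or afterwards. If it is visit $1$, he can reach $Q_2$ and later $Q_1$.

Without storage queues we have $d=1$. Indeed, a customer's first service then falls in cycle $0$ or $1$, and he is served in every further cycle until he leaves.

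## 3 HT asymptotics

### 3.1 Fluid model

**Workload.** Consider the fluid model of [1] with cycles of length one. During visit $t$, the amount of fluid bound for visit $u\in A_t$ grows by $a_{tu}=\hat\gamma_t(b_t\hat\lambda_u+p_{tu})$. Set $a_{tu}=0$ for $u\notin A_t$. The corresponding flow of work is
$$F(t,u)=a_{tu}\tilde b_u=\hat\rho_t\pi_u+\hat\gamma_tp_{tu}\tilde b_u\qquad(u\in A_t).$$
For a given $u$, each residue class modulo $N$ contains exactly one $t$ with $u\in A_t$. The equations for $\hat\gamma$ and $\tilde b$ therefore give
$$\sum_uF(t,u)=\sum_uF(u,t)=\hat\gamma_t\tilde b_t. \tag{3.1}$$
Hence $\delta=\sum_{t<v\le u}F(t,u)$ does not depend on $v$. It is the total fluid workload, the constant $\delta$ of [1]. We put $\alpha=r\delta\mu$.

**Lemma 3.1.** *Join $t$ and $u$ by an edge if $F(t,u)>0$. This graph has $d$ components. They can be labelled by colours $c(t)\in\mathbb Z_d$ so that $c(t+N)=c(t)+1$ and the working visits of cycle $n$ have colour $n$. Moreover, $F(t,t)<\hat\gamma_t\tilde b_t$, and each colour contributes $\delta/d>0$ to $\delta$, for every $v$.*

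**Proof.** Give $u$ the colour $n \bmod d$ if an external customer arriving during a working visit of cycle $n$ can be served in visit $u$. Such an $n$ exists because $\hat\gamma_u>0$. Since $\tilde b_u>0$, a customer served in visit $u$ can obtain a working service then or later, say in cycle $n'$. Then $n'-n$ is a lag for every possible $n$. So the colour is unique, and it equals the cycle number modulo $d$ for working visits. It is constant along edges, and every visit is connected to a working visit.

By our labelling, all working visits of cycle $n$ have a common neighbour: visit $(n+1)N+1$ in the gated case, and visit $(n+1)N$ in the exhaustive case. A lag $m$ connects cycle $n$ to cycle $n+m$ for every $n$. Thus each colour class is connected.

In particular, every visit is joined to another one, and (3.1) gives $F(t,t)<\hat\gamma_t\tilde b_t$. By (3.1), the contribution of a colour to $\delta$ does not depend on $v$. Shifting by $N$ shows that it does not depend on the colour. ∎

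**Path times.** A particle has *position* $(t,x)$ if it arrives or is transferred when a fraction $x$ of the services of visit $t$ has been completed. If it is bound for visit $u$, its next position is
$$\Big(u,\ \frac1{\hat\gamma_u}\Big(\sum_{t'<t}a_{t'u}+x\,a_{tu}\Big)\Big). \tag{3.2}$$
The *epoch* of position $(t,x)$, for $t\ge1$, is $\hat\rho_1+\dots+\hat\rho_{t-1}+x\hat\rho_t$.

Fix a path $i_1,\dots,i_M$ of positive probability. For a particle arriving at epoch $y\in(0,1)$, apply (3.2) $M$ times along the path, and let $\Theta(y)$ be the final epoch. If $U$ is uniform on $(0,1)$, then $\Theta(U)-U$ is the standardised fluid path time of [1]. We count services rather than time within a visit, so that storage queues need no separate treatment.

### 3.2 Original model

Conjectures 3.3 and 3.7 of [1] state that, as $\rho\uparrow1$,
$$\varepsilon C_0\Rightarrow\mathrm{Gamma}(\alpha,\delta\mu),\qquad \varepsilon W\Rightarrow(\Theta(U)-U)\,\Gamma. \tag{3.3}$$
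Here $W$ is the stationary path time and $\Gamma\sim\mathrm{Gamma}(\alpha+1,\delta\mu)$ is independent of $U$.

**Cycle times.** Let $G_0,\dots,G_{d-1}$ be independent $\mathrm{Gamma}(\alpha/d,\delta\mu/d)$ variables, and let $G_{n+d}=G_n$.

**Theorem 3.2.** *Fix a network as in Section 2. As $\rho\uparrow1$, in the sense of finite-dimensional distributions,*
$$(\varepsilon V_t,\varepsilon K_t)_{t\in\mathbb Z}\Rightarrow(\hat\rho_tG_{c(t)},\hat\gamma_tG_{c(t)})_{t\in\mathbb Z}.$$
*In particular $(\varepsilon C_n)_n\Rightarrow(G_n)_n$, and the first limit in (3.3) holds if and only if $d=1$.*

The sum $(\delta/d)(G_0+\dots+G_{d-1})$ has the $\mathrm{Gamma}(\alpha,\mu)$ law that [1] predicts for the workload, whatever $d$ is. What fails for $d\ge2$ is the step from the workload to the cycle time.

**Path times.** Define $G^*_n$ like $G_n$, except that $G_0^*\sim\mathrm{Gamma}(\alpha/d+1,\delta\mu/d)$. Take these variables independent of $U$.

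**Theorem 3.3.** *Fix a network as in Section 2 and a path of positive probability. As $\rho\uparrow1$,*
$$\varepsilon W\Rightarrow\int_U^{\Theta(U)}G^*_{\lfloor y\rfloor}\,dy .$$
*For $d=1$ this is the second limit in (3.3).*

Since $\mathbb EG_n^*\le r+d/(\delta\mu)\le d\,\mathbb E\Gamma$, the mean of the true limit is at most $d$ times the mean of the conjectured one. Example 1 below shows that the factor $d$ is best possible.

## 4 Accuracy under general traffic conditions

Assume in this section that all queues are gated, all $b_i>0$ and all $\mathbb EB_i^3<\infty$. The conjectured limits then hold. We ask how close to saturation the network has to be before they become accurate.

Let $Y=\delta\mu\varepsilon C_0$, which has mean $\alpha$ and converges to $\mathrm{Gamma}(\alpha,1)$. We measure the error by
$$\mathcal E=\sup_{0<s\le1}\frac{\big|\log\mathbb Ee^{-sY}+\alpha\log(1+s)\big|}{\alpha s^2}.$$
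Letting $s\downarrow0$ gives
$$\big|\operatorname{Var}(Y)/\alpha-1\big|\le2\mathcal E. \tag{4.1}$$
If $\mathcal E\to0$ and $\alpha\to\alpha_0\in(0,\infty)$ along a sequence of networks and loads, then $Y\Rightarrow\mathrm{Gamma}(\alpha_0,1)$.

Define, with $0/0=0$,
$$H=\max_i\frac{\tilde b_i}{b_i},\qquad \beta=\max_i\max\Big\{\tilde b_i,\frac{\mathbb EB_i^3}{b_i^{(2)}},\frac{\mathbb ER_i^2}{r_i}\Big\},\qquad J=\delta\mu\beta .$$
Without routing, $H=1$. The product $J\varepsilon$ compares the size $\beta$ of a job or switch-over with the scale $1/(\delta\mu\varepsilon)$ of a cycle.

**Theorem 4.1.** *There is an absolute constant $c_0$ such that*
$$\mathcal E\le c_0\,(H+J)(1-\rho)$$
*for every gated network with Poisson arrivals, positive mean service times and finite third service moments, and for every $\rho\in(0,1)$. We also have $\frac12\le\delta\le H$.*

The number of queues and the routing matrix enter only through $H$ and $J$.

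## 5 Examples

### 5.1 Example 1: Rework after $d$ cycles

Let $N=d+1$. All external items arrive at the production queue $Q_N$, which is exhaustive and has exponential service times of mean one. With probability $p\in(0,1)$ a produced item is defective. It then follows the route
$$Q_d\to Q_{d-1}\to\dots\to Q_1\to Q_N$$
through $d$ storage queues. For $d=1$ this is the system of [1, Section 5.1] with one product.

The lags are $0,d,2d,\dots$, so the period is $d$. We have $\hat\lambda_N=1-p$, $\tilde b_i=1/(1-p)$ and $\mu=1-p$. At the start of a fluid cycle, $Q_N$ is empty and each storage queue holds an amount $p$. Hence $\delta\mu=dp$ and $\alpha=drp$.

For an item that is produced correctly at once, (3.2) gives $\Theta(y)=p+(1-p)y$. Theorems 3.2 and 3.3 yield the following comparison.

| | True limit | Conjectured limit |
|---|---|---|
| $\varepsilon C_0$ | $\mathrm{Gamma}(rp,\ p)$ | $\mathrm{Gamma}(drp,\ dp)$ |
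| $\varepsilon W$ | $(1-U)\,\mathrm{Gamma}(rp+1,\ 1)$ | $(1-U)\,\mathrm{Gamma}(drp+1,\ d)$ |

Both conjectures are thus false for every $d\ge2$. The means of the two path-time laws have ratio $d(rp+1)/(drp+1)$, which tends to $d$ as $r\downarrow0$. For every $r$, the conjecture overstates the exponential decay rate of the path-time tail by the factor $d$.

### 5.2 Example 2: A line with two stations exchanged

Every customer passes once through each of $N$ gated stations, in a fixed order. All service and switch-over times equal one. Then
$$\hat\lambda=1/N,\qquad \mu=2/N,\qquad H=\beta=N,\qquad J=2\delta\le2N.$$
By Theorem 4.1, $\mathcal E\le3c_0N\varepsilon$ for *every* order in which the server may visit the stations.

If the server follows the order of the route, then $\delta=1$, $\alpha=2$, and the law of $Y$ does not depend on $N$. The case $N=2$ therefore gives $\mathcal E\le4c_0\varepsilon$ for all $N$.

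Now let $N\ge3$ and let the server visit the first two stations in the opposite order. Starting the cycle at the entry station, the route becomes
$$Q_1\to Q_N\to Q_2\to Q_3\to\dots\to Q_{N-1}.$$
Put $\kappa=2/N$. Then $\delta=2-\kappa$, $\alpha=2\delta$ and $J\le4$. Let
$$\eta=\frac{N\varepsilon}{N\varepsilon+4\rho}\ \ge\ \tfrac15\min\{1,N\varepsilon\}.$$

**Theorem 5.1.** *For the line with two stations exchanged, the following hold.*

1. *If $N\ge80$ and $\varepsilon\le1/80$, then $\mathcal E\ge\frac1{20}\min\{1,N\varepsilon\}$.*
2. *Along any sequence with $N\to\infty$ and $\rho\uparrow1$, we have $Y\Rightarrow\mathrm{Gamma}(4,1)$ if and only if $N\varepsilon\to0$.*
3. *Let $w$ be either the HT approximation of the mean path time or its interpolation with light traffic from [1, Section 4.2]. Then $\mathbb EW/w\ge1+\eta/25-O(\varepsilon)$, uniformly in $N\ge3$ and $\rho\ge\frac12$.*

Thus, for $N\ge80$ and $N\varepsilon\le1$, the worst error over all visit orders is of exact order $N(1-\rho)$. Since $J$ is bounded here, the term $H$ in Theorem 4.1 cannot be replaced by anything of smaller order.

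**Proof.** Let $X_n$ be the number of customers served at $Q_1$ in cycle $n$. Then
$$C_n=N+2X_n+(N-2)X_{n-1},$$
and, given the past, $X_{n+1}$ is Poisson with mean $\rho C_n/N$. Hence
$$X_{n+1}=\rho+\rho\kappa X_n+\rho(1-\kappa)X_{n-1}+\zeta_{n+1},$$
where the $\zeta_n$ are martingale differences with variance $\mathbb EX_0=\rho/\varepsilon$. With $\delta'=1+\rho(1-\kappa)$, the Yule–Walker equations give
$$\varepsilon^2\operatorname{Var}X_0=\rho\,\frac{1+\eta}{2\delta'},\qquad \varepsilon^2\operatorname{Cov}(X_0,X_1)=\rho\,\frac{1-\eta}{2\delta'}. \tag{5.1}$$
Since $\operatorname{Var}X_1=\mathbb EX_1+(\rho/N)^2\operatorname{Var}C_0$, we obtain
$$\frac{\operatorname{Var}Y}{\alpha}=\frac\delta\rho\Big(\frac{1+\eta}{\delta'}-2\varepsilon\Big)\ge1+\eta-8\varepsilon\qquad(\rho\ge\tfrac12). \tag{5.2}$$
Under the conditions of part 1, $8\varepsilon\le\frac1{10}\min\{1,N\varepsilon\}$. Part 1 then follows from (4.1).

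In part 2, sufficiency follows from Theorem 4.1. For necessity, write $X_0-\mathbb EX_0=\sum_{j\ge0}u_j\zeta_{-j}$, where $0\le u_j\le1$ and $\sum_ju_j=1/\varepsilon$. The Poisson moment formula and (5.1) give $\mathbb E\zeta_0^4=O(\varepsilon^{-2})$. By the inequalities of Burkholder and Minkowski,
$$\|X_0-\mathbb EX_0\|_4^2=O\Big(\|\zeta_0\|_4^2\sum_ju_j^2\Big)=O(\varepsilon^{-2}).$$
So $\mathbb EY^4$ is bounded. Convergence to $\mathrm{Gamma}(4,1)$ therefore forces $\operatorname{Var}Y\to4$, and (5.2) gives $\eta\to0$.

For part 3, put $\psi_j=\mathbb E[X_0X_j]/\mathbb EX_0$ for $j=0,1$. A customer arriving in cycle $0$ leaves in cycle $2$. Averaged over customers, the times spent in cycles $0$, $1$ and $2$ are
$$\frac{N(\psi_0-1)}{2\rho},\qquad N+2\psi_0+(N-2)\psi_1,\qquad \psi_1+(N-3)\psi_0+N-2+\frac{\psi_0+1}2 .$$
By (5.1), $\varepsilon\psi_j=1+(1+(-1)^j\eta)/(2\delta)+O(\varepsilon)$. Adding the three terms gives
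$$\varepsilon\,\mathbb EW=\frac{5N-3}2\Big(1+\frac1{2\delta}\Big)+\frac{(N+1)\eta}{4\delta}+O(N\varepsilon).$$
The first term is $\mathbb E[\Theta(U)-U]\,\mathbb E\Gamma$, the HT value of $\varepsilon w$. The interpolation changes it by $O(N\varepsilon)$, because the light-traffic path time is $O(N)$. The ratio of the second term to the first is
$$\frac{(N+1)\eta}{(5N-3)(2\delta+1)}\ge\frac{\eta}{25}. \qquad ∎$$

The table lists the exact ratio $\operatorname{Var}(Y)/\alpha$, which the Gamma law predicts to be one. For the natural order it equals $2\rho/(1+\rho)$.

| | $\rho=0.9$ | $\rho=0.99$ | $\rho=0.999$ |
|---|---|---|---|
| Natural order, any $N$ | 0.95 | 0.99 | 1.00 |
| Exchanged, $N=10$ | 1.02 | 1.00 | 1.00 |
| Exchanged, $N=100$ | 1.59 | 1.18 | 1.02 |
| Exchanged, $N=1000$ | 1.85 | 1.70 | 1.20 |

The cause is a near-period of two. All but a fraction $2/N$ of the work is done exactly two cycles after it arrives. Even and odd cycles therefore need about $N$ cycles to equalise, whereas the workload changes on a scale of $1/\varepsilon$ cycles.

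## 6 Conclusions and suggestions for further research

With Poisson arrivals, the period of the routing decides whether a single Gamma variable describes a roving server network in heavy traffic. For gated networks with positive service times, that description of the cycle time is accurate once $(H+J)(1-\rho)$ is small, and the dependence on $H$ is optimal.

The counterexamples apply to the renewal setting of [1], which contains the Poisson case. We have not extended the positive results to renewal arrivals. It would also be useful to have versions of Theorem 4.1 for exhaustive service and for path times.

## References

1. M.A.A. Boon, R.D. van der Mei and E.M.M. Winands. Heavy traffic analysis of roving server networks. arXiv:1611.02608, 2016.
2. M.A.A. Boon, R.D. van der Mei and E.M.M. Winands. Waiting times in queueing networks with a single shared server. *Queueing Systems* 74, 2013. arXiv:1408.0146.
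3. E.G. Coffman, A.A. Puhalskii and M.I. Reiman. Polling systems with zero switchover times: a heavy-traffic averaging principle. *Annals of Applied Probability* 5, 1995.
4. E.G. Coffman, A.A. Puhalskii and M.I. Reiman. Polling systems in heavy traffic: a Bessel process limit. *Mathematics of Operations Research* 23, 1998.
5. T. Danka and G. Pap. Asymptotic behavior of critical indecomposable multi-type branching processes with immigration. arXiv:1401.3440, 2014.
6. V. Kavitha and R. Combes. Mixed polling with rerouting and applications. arXiv:1309.1365, 2013.
7. R.D. van der Mei. Towards a unifying theory on branching-type polling systems in heavy traffic. *Queueing Systems* 57, 2007.
8. R.D. van der Mei and J.A.C. Resing. Polling systems with two-phase gated service: heavy traffic results for the waiting time distribution. *Probability in the Engineering and Informational Sciences* 22, 2008.
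9. M.P. Quine. The multitype Galton–Watson process with ρ near 1. *Advances in Applied Probability* 4, 1972.
10. J.A.C. Resing. Polling systems and multitype branching processes. *Queueing Systems* 13, 1993.
11. M. Sidi, H. Levy and S.W. Fuhrmann. A queueing network with a single cyclically roving server. *Queueing Systems* 11, 1992.

## Appendix A Proofs of the limit theorems and the error bound

The proof has nine steps. Steps 1–3 derive an exact formula for the Laplace transform, consisting of a Gamma part and a remainder. Steps 4 and 5 prove Theorems 3.2 and 3.3. Steps 6–9 bound the remainder uniformly and prove Theorem 4.1. We use the branching representation of [10] and the standard Dirichlet-form identity for a balanced flow. A star on $B_t$ or $R_t$ denotes its Laplace transform.

### Step 1: The branching recursion

Let $f_t\ge0$ vanish for $t\le0$ and for all large $t$. Put
$$\|f\|=\max_i\sum_nf_{nN+i},\qquad \Lambda=-\log\mathbb E\exp\Big(-\sum_tf_t(V_t+R_t)\Big).$$

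The children of a service are the next service of the same customer, if any, and the first services of the external customers who arrive during it. The family of a service at $Q_i$ has finite mean size and mean total duration $\tilde b_i/\varepsilon$. The stationary process is the superposition of the families founded by arrivals during switch-over times [10, 11].

Let $Z_t$ be the total duration of the family of a service in visit $t$, where a service in visit $u$ has weight $f_u$. Define
$$g_t=\frac{1-\mathbb Ee^{-Z_t}}{\tilde b_t},\qquad \ell_t=\sum_{u\in A_t}\pi_ug_u,\qquad z_t=\sum_{u\in A_t}p_{tu}\tilde b_ug_u,\qquad h_t=f_t+\rho\ell_t .$$
Conditioning on the first service gives $1-\tilde b_tg_t=B_t^*(h_t)(1-z_t)$. Equivalently,
$$\tilde b_tg_t=b_th_t+z_t-q_t,\qquad q_t=\big(B_t^*(h_t)-1+b_th_t\big)+\big(1-B_t^*(h_t)\big)z_t. \tag{A.1}$$
Note that $0\le q_t\le\frac12b_t^{(2)}h_t^2+b_th_tz_t$, and that $g_t=0$ beyond the support of $f$.

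Summing $\tilde b_tg_t\le\mathbb EZ_t$ over a residue class counts each member of one family with weight at most $\|f\|$. Therefore, for every $i$,
$$\sum_ng_{nN+i}\le\frac{\|f\|}\varepsilon,\qquad L:=\sum_u\pi_ug_u=\sum_n\ell_{nN+i}\le\frac{\|f\|}\varepsilon. \tag{A.2}$$

Conditioning on the switch-over times gives $\Lambda=-\sum_t\log R_t^*(h_t')$, where $h_t'=f_t+\rho\sum_{u=t+1}^{t+N}\pi_ug_u$. Hence
$$0\le\sum_tr_tf_t+\rho rL-\Lambda\le\frac12\sum_t\mathbb E[R_t^2]\,(h_t')^2. \tag{A.3}$$

### Step 2: Conservation and energy

Multiplying (A.1) by $\hat\gamma_t$ and using (3.1), we find
$$\sum_uF(t,u)(g_u-g_t)=\hat\rho_t(\varepsilon\ell_t-f_t)+\hat\gamma_tq_t. \tag{A.4}$$
The left side equals $T_{t+1}-T_t$, where
$$T_v=\sum_{t<v\le u}F(t,u)g_u.$$
By (A.2), $T_v\to0$ as $v\to\pm\infty$. For a storage visit, both sides of (A.4) vanish.

Let $D_t=\sum_uF(t,u)(g_u-g_t)^2$, and write $(g_u-g_t)^2=g_u^2-g_t^2-2g_t(g_u-g_t)$. After summation over $t$ and $u$, the first two terms cancel by (3.1). Since the right side of (A.4) is at least $-\hat\rho_tf_t$,
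$$\sum_tD_t\le2\,\big(\max_tg_t\big)\sum_t\hat\rho_tf_t. \tag{A.5}$$

### Step 3: Extracting the Gamma transform

Put
$$\bar\ell_n=\sum_{t\in I_n}\hat\rho_t\ell_t,\qquad \bar q_n=\sum_{t\in I_n}\hat\gamma_tq_t,\qquad m_n=\frac d\delta\sum_{j\ge1}\big(\varepsilon\bar\ell_{n-jd}+\bar q_{n-jd}\big).$$
Sum (A.4) over the visits $t\le nN$ of colour $n$, and use Lemma 3.1. This shows two things.

- For $n\le0$, $m_n$ is a weighted average of the $g_u$ with $u\in I_n$ of colour $n$.
- For large $n$ of colour $c$, $m_n=d\bar f_c/\delta$, where $\bar f_c=\sum_{c(t)=c}\hat\rho_tf_t$.

Apply the mean value theorem to $\Phi(m)=(\varepsilon\delta\mu/d)\log(1+m/(\varepsilon\mu))$. There is a $\xi_n\in[m_n,m_{n+d}]$ such that, with $\chi_n=\varepsilon\mu/(\varepsilon\mu+\xi_n)$,
$$\Phi(m_{n+d})-\Phi(m_n)=\chi_n(\varepsilon\bar\ell_n+\bar q_n)=\varepsilon\bar\ell_n+\chi_n\big(\bar q_n-\xi_n\bar\ell_n/\mu\big).$$
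Since $\sum_n\bar\ell_n=L$, summation gives the exact formula
$$rL=\frac\alpha d\sum_{c\in\mathbb Z_d}\log\Big(1+\frac{d\bar f_c}{\varepsilon\delta\mu}\Big)-\frac r\varepsilon\,\Delta,\qquad \Delta=\sum_n\chi_n\big(\bar q_n-\xi_n\bar\ell_n/\mu\big). \tag{A.6}$$

To estimate $\Delta$ we compare $\bar q_n$ with its quadratic part. Define $\nu_t$, $k_t$ and $\bar q_n^\circ$ by
$$\nu_t=\hat\gamma_t\Big(\tfrac12b_t^{(2)}+b_t\sum_{u\in A_t}p_{tu}\tilde b_u\Big),\qquad \nu_tk_t=\hat\gamma_t\big(\tfrac12b_t^{(2)}\ell_t+b_tz_t\big),\qquad \bar q_n^\circ=\sum_{t\in I_n}\nu_t\ell_tk_t .$$
Then $\sum_{t\in I_n}\nu_t=1/\mu$. For a working visit $t$, both $\ell_t$ and $k_t$ are weighted averages of the $g_u$ with $F(t,u)>0$. Storage visits have $\nu_t=0$.

### Step 4: The limit of the visit times

Fix the network and take $f_t=\varepsilon s_t$ with fixed $s_t$. From (A.4),
$$g_t\le\max_{u>t}g_u+\frac{\hat\rho_tf_t}{\hat\gamma_t\tilde b_t-F(t,t)}.$$
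So $\max_tg_t=O(\varepsilon)$. By (A.2), (A.3) and (A.5),
$$\Lambda=rL+O(\varepsilon),\qquad \sum_n\bar\ell_n^2=O(\varepsilon),\qquad \sum_tD_t=O(\varepsilon^2).$$

Let $\omega_n$ be the oscillation of $g_u$ over the visits of colour $n$ in cycles $n,\dots,n+d$. By Lemma 3.1, these visits are connected by a finite set of edges, which can be chosen as a translate of one fixed set. Hence $\sum_n\omega_n^2=O(\sum_tD_t)=O(\varepsilon^2)$.

For $n\le-d$, the numbers $\xi_n$, $\bar\ell_n$, and $\ell_t,k_t$ for working $t\in I_n$, all lie in an interval of length $\omega_n$. By Cauchy–Schwarz,
$$\sum_{n\le-d}\big|\bar q_n^\circ-\xi_n\bar\ell_n/\mu\big|=O\Big(\sum_n(\bar\ell_n\omega_n+\omega_n^2)\Big)=O(\varepsilon^{3/2}),$$
and similarly $\sum_{n\le-d}\bar q_n^\circ=O(\varepsilon)$.

For these $n$ we have $h_t=\rho\ell_t\to0$ uniformly. The finite second moments then give $\bar q_n=(1+o(1))\bar q_n^\circ$ uniformly. The other terms of $\Delta$ are bounded in number, and each is $O(\varepsilon^2)$. Thus $\Delta=o(\varepsilon)$, and (A.6) yields
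$$\Lambda\to\frac\alpha d\sum_c\log\Big(1+\frac d{\delta\mu}\sum_{c(t)=c}\hat\rho_ts_t\Big)=-\log\mathbb E\exp\Big(-\sum_ts_t\hat\rho_tG_{c(t)}\Big).$$
Since $\varepsilon R_t\to0$, stationarity gives $(\varepsilon V_t)_t\Rightarrow(\hat\rho_tG_{c(t)})_t$.

### Step 5: Numbers of services and path times

The variables $\varepsilon K_t$ have bounded means, so they are tight. Give each visit its own service times, routing decisions and Poisson streams. The functional law of large numbers gives the following, uniformly in $k\le K_t$ and up to errors $o_P(1/\varepsilon)$:

- the first $k$ services of visit $t$ last $kb_t$;
- during these services, $ka_{tu}/\hat\gamma_t$ customers join those bound for visit $u$.

Only $O_P(1)$ customers arrive during a switch-over. Consequently,
$$K_u=\sum_{t:\,u\in A_t}(\hat\lambda_uV_t+p_{tu}K_t)+o_P(1/\varepsilon).$$

Take any joint subsequential limit, and let $e_u$ be the difference between the limit of $\varepsilon K_u$ and $\hat\gamma_uG_{c(u)}$. Colours are constant along edges, so $e_u=\sum_{t:\,u\in A_t}p_{tu}e_t$. By Fatou's lemma, $\sup_u\mathbb E|e_u|<\infty$. Iterating and using $P^n\to0$ gives $e_u=0$. This proves Theorem 3.2.

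All visits $t'$ with $a_{t'u}>0$ have the colour of $u$. The positive factor $G_{c(u)}$ therefore cancels when we divide the number of customers ahead of a given one by $K_u$. So the positions of actual customers obey (3.2) up to $o_P(1)$, uniformly over the customers and over any fixed range of visits.

The external customers who follow the given path form a Poisson stream, say of rate $\rho\lambda'$. For a bounded continuous $\varphi$, summing over those who arrive in cycle $0$ gives
$$\varepsilon\sum\varphi(\varepsilon W)\Rightarrow\lambda'G_0\int_0^1\varphi\Big(\int_y^{\Theta(y)}G_{\lfloor x\rfloor}\,dx\Big)dy .$$
For $\varphi=1$, the left side is nonnegative and its mean $\rho\lambda'r$ converges to the mean of the limit. It is therefore uniformly integrable, and expectations converge for every bounded continuous $\varphi$.

The stationary value of $\mathbb E\varphi(\varepsilon W)$ is the expectation of the left side divided by $\rho\lambda'r$. The resulting weight $G_0/r$ turns $G_0$ into $G_0^*$. This proves Theorem 3.3.

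### Step 6: Uniform preliminary bounds

From now on we work under the assumptions of Theorem 4.1, so that $d=1$ and $A_t=\{t+1,\dots,t+N\}$. The symbols $\lesssim$ and $O(\cdot)$ now hide absolute constants only.

Take $f_t=f:=\varepsilon\delta\mu s$ for $t\in I_0$, and $f_t=0$ otherwise, where $0<s\le1$. Then $\Lambda=-\log\mathbb Ee^{-sY}$. Put
$$\mathcal M=\frac{(H+J)f^2}{\delta\mu}=\frac{Hf^2}{\delta\mu}+\beta f^2 .$$
As $r\mathcal M/\varepsilon=\alpha s^2(H+J)\varepsilon$, we have to prove that $|\Lambda-\alpha\log(1+s)|\lesssim r\mathcal M/\varepsilon$.

*Bounds on $\delta$.* The number $T_v/\delta$ is a weighted average of $g_v,\dots,g_{v+N-1}$. The weight of $g_u$ is at most $\hat\gamma_u\tilde b_u/\delta\le H\hat\rho_u/\delta$. In particular $\delta\le H$. Averaging the definition of $\delta$ over $v$ with weights $\pi_v$, and using periodicity, gives
$$\delta=\sum_{t\in I_0}\sum_uF(t,u)\sum_{t<v\le u}\pi_v\ge\sum_{t\in I_0}\hat\rho_t\sum_{u\in A_t}\pi_u\sum_{t<v\le u}\pi_v\ge\tfrac12 .$$

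*Bounds on $g$ and $q$.* By (A.1), $g_t$ is at most a convex combination of $h_t$ and later values of $g$. So $g_t\le\max_{u\ge t}h_u$. For $t\in I_0$, let $\bar h_t=f+\sum_{u=t+1}^N\pi_ug_u$. Then $g_t\le\bar h_t$ and $\bar h_{t-1}\le(1+\pi_t)\bar h_t$, whence $g_t\le f\prod_u(1+\pi_u)\le3f$. By (A.4), this bound extends to $t\le0$.

Using also $b_t^{(2)}\le\beta b_t$, (A.2) and (A.5), we obtain
$$g_t,h_t\lesssim f,\qquad \sum_tD_t\lesssim f^2,\qquad q_t\lesssim\beta f\,b_th_t,\qquad \sum_nh_{nN+i}\le\frac f\varepsilon. \tag{A.7}$$

*Reduction to $\Delta$.* Summing (A.4) gives $f-\varepsilon L=\sum_n\bar q_n\lesssim\beta f^2/\varepsilon$. Since $h_t'=h_t$, (A.3) and (A.7) yield
$$\Lambda=r(f+\rho L)+O(r\beta f^2/\varepsilon)=rL+O(r\beta f^2/\varepsilon).$$
By (A.6), it remains to show that $|\Delta|\lesssim\mathcal M$.

The terms of $\Delta$ with $n>0$ vanish. We have $0\le\xi_n\le f/\delta$, so the term $n=0$ is $O(\mathcal M)$ by (A.7). For $n<0$ we use the identity
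$$\bar q_n^\circ-\frac{\xi_n\bar\ell_n}\mu=\sum_{t\in I_n}\nu_t(\ell_t-\xi_n)(k_t-\xi_n)+\xi_n\sum_{t\in I_n}\nu_t(\ell_t+k_t-\xi_n-\bar\ell_n). \tag{A.8}$$
Steps 7 and 8 treat the two sums, and Step 9 treats $\bar q_n^\circ-\bar q_n$.

### Step 7: The quadratic terms

We show that
$$\sum_{n<0}\sum_{t\in I_n}\nu_t\big[(\ell_t-\xi_n)^2+(k_t-\xi_n)^2\big]\lesssim\mathcal M. \tag{A.9}$$

Let $\theta_t=\sum_{u\in A_t}\pi_u(g_u-\ell_t)^2$. Then
$$D_t=\hat\rho_t\big[\theta_t+(\ell_t-g_t)^2\big]+\hat\gamma_t\sum_{u\in A_t}p_{tu}\tilde b_u(g_u-g_t)^2 .$$
Jensen's inequality gives
$$\nu_t(k_t-\ell_t)^2\le\hat\rho_t\sum_{u\in A_t}p_{tu}\tilde b_u(g_u-\ell_t)^2\le2b_tD_t+2\tilde b_tD_t\le4\beta D_t .$$
These terms sum to $O(\beta f^2)$. It therefore suffices to prove, for each $i\in I_0$, that
$$\sum_{n<0}(\ell_{nN+i}-\xi_n)^2\lesssim Hf^2/\delta. \tag{A.10}$$

Since $\sum_t\hat\rho_t\theta_t\lesssim f^2$, there is a residue class $\mathcal R$ modulo $N$ with $\sum_{t\in\mathcal R}\theta_t\lesssim f^2$. For $t\in\mathcal R$, let $j\in\{0,\dots,N-1\}$ be maximal with $\pi_{t+1}+\dots+\pi_{t+j}\le\frac12$. Put
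$$v(t)=t+j+1-N,\qquad S_t=\{v(t),\dots,v(t)+N-1\}.$$
The sets $S_t$, $t\in\mathcal R$, partition $\mathbb Z$.

By the choice of $j$, the set $A_u\cap A_t$ has $\pi$-mass at least $\frac12$ for every $u\in S_t$. Comparing $\ell_u$ and $\ell_t$ with $g$ on this common set gives $(\ell_u-\ell_t)^2\le4(\theta_u+\theta_t)$. The bound on the weights in Step 6 now yields
$$\Big(\frac{T_{v(t)}}\delta-\ell_t\Big)^2\le\frac H\delta\sum_{u\in S_t}\hat\rho_u(g_u-\ell_t)^2\le\frac{8H}\delta\Big(\theta_t+\sum_{u\in S_t}D_u\Big).$$
Adding $\theta_t$, summing over $t\in\mathcal R$ and using $H/\delta\ge1$, we get
$$\sum_{t\in\mathcal R}\sum_{u\in A_t}\pi_u\Big(g_u-\frac{T_{v(t)}}\delta\Big)^2\lesssim\frac{Hf^2}\delta. \tag{A.11}$$

By (A.4), the sequence $T_v/\delta$ has total variation at most $2f/\delta$. Let $\omega_n'$ be its oscillation over cycles $n-2,\dots,n+1$. Then $\sum_n(\omega'_n)^2\lesssim f^2/\delta^2\lesssim Hf^2/\delta$.

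For $n<0$, the number $\xi_n$ lies between $T_{nN+1}/\delta$ and $T_{(n+1)N+1}/\delta$. The set $A_{nN+i}$ is covered by at most two sets $A_t$ with $t\in\mathcal R$, and for these $|T_{v(t)}/\delta-\xi_n|\le\omega_n'$. Jensen's inequality gives
$$(\ell_{nN+i}-\xi_n)^2\le\sum_{u\in A_{nN+i}}\pi_u(g_u-\xi_n)^2 .$$
So (A.10) follows from (A.11), and (A.9) is proved.

### Step 8: The linear terms

Fix $n\le0$, and put $\Sigma_i=\sum_{n'<n}g_{n'N+i}$ and $\bar\Sigma=\sum_{i\in I_0}\pi_i\Sigma_i$. Sum (A.1) over $t=n'N+i$ with $n'<n$. The boundary terms contribute $O(\tilde b_if)=O(b_iHf)$. Replacing $\rho$ by $1$ costs at most $b_i\varepsilon L\le b_if$. By (A.7), the terms $q_t$ contribute $O(b_i\beta f^2/\varepsilon)=O(b_iJf)$. Therefore
$$\tilde b_i\Sigma_i=b_i\bar\Sigma+\sum_jp_{ij}\tilde b_j\Sigma_j+O\big(b_i(H+J)f\big).$$
The matrix $(I-P)^{-1}$ is nonnegative and maps $b$ to $\tilde b$. Applying it gives, for all $i$,
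$$\Sigma_i=\bar\Sigma+O\big((H+J)f\big).$$

Each of $\ell_{n'N+i}$, $k_{n'N+i}$, $\bar\ell_{n'}$ and $m_{n'}$ is an average of $g$ over cycles $n'$ and $n'+1$, with weights that do not depend on $n'$. Its sum over $n'<n$ is therefore also $\bar\Sigma+O((H+J)f)$. The same holds for $\xi_{n'}$, because $m_{n'}\le\xi_{n'}\le m_{n'+1}\le f/\delta\le2f$.

Hence all partial sums of $\sum_{t\in I_n}\nu_t(\ell_t+k_t-\xi_n-\bar\ell_n)$ over negative $n$ are $O((H+J)f/\mu)$. The factor $\chi_n\xi_n$ is nondecreasing in $n$ and lies in $[0,f/\delta]$. Summation by parts gives
$$\Big|\sum_{n<0}\chi_n\xi_n\sum_{t\in I_n}\nu_t(\ell_t+k_t-\xi_n-\bar\ell_n)\Big|\lesssim\frac f\delta\cdot\frac{(H+J)f}\mu=\mathcal M. \tag{A.12}$$

### Step 9: Completing the proof of Theorem 4.1

For $n<0$, apply Taylor's inequalities in (A.1), with $h_t=\rho\ell_t\lesssim f$, $\mathbb EB_t^3\le\beta b_t^{(2)}$ and $b_t^{(2)}\le\beta b_t$. This gives
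$$0\le\bar q_n^\circ-\bar q_n\lesssim\min\{1,\varepsilon+\beta f\}\,\bar q_n^\circ .$$
By (A.2), $\sum_{n<0}\xi_n^2\le(f/\delta)\sum_{n\le0}m_n\le f^2/(\delta\varepsilon)$. Together with (A.9), this shows that $\sum_{n<0}\bar q_n^\circ\lesssim\mathcal M+f^2/(\delta\mu\varepsilon)$. Since $\beta f\le J\varepsilon$,
$$\sum_{n<0}(\bar q_n^\circ-\bar q_n)\lesssim\mathcal M+\frac{(1+J)f^2}{\delta\mu}\lesssim\mathcal M .$$
Combining this with (A.8), (A.9), (A.12) and $0<\chi_n\le1$, we conclude that $|\Delta|\lesssim\mathcal M$. By Step 6, this proves Theorem 4.1. ∎
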